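\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Sph}{\mathbb S}
\newcommand{\LL}{\mathbb L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wsto}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
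\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumptions}
\allowdisplaybreaks

\title[A universal hardening law]{A universal hardening law for homogenized structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bulk energy density given by periodic homogenization of structured deformations is expanded, around a stable elastic state, for small values of the disarrangement tensor $M$. Although the initial interfacial energy is one-homogeneous, the leading one-homogeneous term is followed by a hardening term of order $|M|^{(N+4)/(N+2)}$. This is proved in every dimension $N\geq2$, for almost every smooth medium and almost every direction of $M$. The optimal microstructure then consists of clouds of almost parallel microcracks. For $N\leq5$, each cloud fills an ellipsoid with a parabolic density, which makes the hardening coefficient explicit. The proof combines a blow-up at the weakest points of the periodicity cell with convex duality and a sharp inequality for one-dimensional marginals.
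\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A composite of perfectly plastic materials is, as a rule, not perfectly plastic. Its weakest parts yield first, the surrounding material holds them back, and an increasing load is needed to produce further slip. This mechanism of hardening is classical in mechanics \cite{Hill}. Homogenization should predict the law that governs it, but it gives the effective energy through a cell formula, from which such a law is not easily read.

Structured deformations \cite{DPO} suit this problem, because the amount of slip is one of their variables. They are pairs $(g,G)$ in which $g$ is a deformation, $G$ is the part of $\nabla g$ due to smooth changes, and the \emph{disarrangement tensor} $M=\nabla g-G$ is the part due to small jumps. Following the variational approach of Choksi and Fonseca \cite{CF}, Amar, Matias, Morandotti, and Zappale \cite{AMMZ} studied the energies
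\[
\int_\Omega W\Big(\frac x\eps,\nabla u\Big)\de x+\int_{\Omega\cap S_u}\psi\Big(\frac x\eps,[u],\nu_u\Big)\de\cH^{N-1},\qquad u\in SBV(\Omega;\R^d),
\]
where $W$ and $\psi$ are periodic in the first variable, $W$ has growth $p>1$, and $\psi$ is positively one-homogeneous in the jump. They identified the bulk density $H_{\hom}(\nabla g,G)$ of the limit as $\eps\to0$.

To recall their formula, let $Q\subset\R^N$ be the unit cube. A \emph{competitor} is a function $u\in SBV(kQ;\R^d)$, for some $k\in\N$, with $\nabla u\in L^p$ and equal traces on opposite faces. Set
\begin{gather*}
\cE_A(u)\coloneqq\fint_{kQ}W(x,A+\nabla u)\,\de x+\frac1{k^N}\int_{kQ\cap S_u}\psi(x,[u],\nu_u)\,\de\cH^{N-1},\\
M_u\coloneqq-\fint_{kQ}\nabla u\,\de x.
\end{gather*}
Then the density of \cite[Theorem~1.1]{AMMZ} is
\begin{equation}\label{cell}
H_{\hom}(A,A-M)=\inf\{\cE_A(u): u\text{ is a competitor and }M_u=M\}.
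\end{equation}

For a homogeneous medium with convex $W$, this equals $W(A-M)+\Phi(M)$, where $\Phi$ is the one-homogeneous function studied in \cite{OP,Sil}. In that case there is no hardening. More recent work extends the representation theory to linearized elasticity \cite{FMZ}, to general surface terms \cite{DF}, and to a unified setting which includes homogenization \cite{DZ}. We are not aware of any work on the following question: \emph{what do the first disarrangements of a periodic medium cost, and what do they look like?} We answer it by solving \eqref{cell} asymptotically as $M\to0$.

Let $N\geq2$ and $d\geq1$. We fix $A\in\R^{d\times N}$ and suppose that the problem without jumps has a strictly stable solution, with energy $W_{\hom}(A)$, stress $\sigma(x)$, and tangent moduli $\LL(x)$. The precise hypotheses, which do not require convexity of $W$, are in Assumptions~\ref{ass}. Put
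\[
\T\coloneqq\R^N/\mathbb Z^N,\qquad \cD\coloneqq\{\lambda\otimes\nu:|\lambda|=|\nu|=1\},\qquad Z\coloneqq\T\times\cD.
\]
A point $z=(x,\eta)$ of the compact manifold $Z$ records the position and the mode of a jump, and we regard $\psi$ as a function on $Z$. For $\Lambda\in\R^{d\times N}$ define
\begin{equation}\label{qKY}
\begin{gathered}
q_\Lambda(x,\eta)\coloneqq\psi(x,\eta)-(\sigma(x)+\Lambda):\eta,\\
K\coloneqq\{\Lambda:q_\Lambda\geq0\text{ on }Z\},\qquad Y(M)\coloneqq\max_{\Lambda\in K}\Lambda:M.
\end{gathered}
\end{equation}
Thus $q_\Lambda$ is the strength left when a uniform stress $\Lambda$ is added. A maximizer in \eqref{qKY} is called a \emph{multiplier} of $M$.

We say that $\Lambda\in K$ is \emph{simple} if the zeros of $q_\Lambda$ are nondegenerate minima and lie over distinct points of $\T$. They are then finitely many, say $z_i=(x_i,\eta_i)$ with $\eta_i=\lambda_i\otimes\nu_i$. Let $\Xi_i$ be a smooth local parametrization of $\cD$ with $\Xi_i(0)=\eta_i$. Completing the square gives
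\begin{equation}\label{taylor}
q_\Lambda(x_i+y,\Xi_i(w))=\tfrac12P_iy\cdot y+\tfrac12R_i(w-U_iy)\cdot(w-U_iy)+o(|y|^2+|w|^2),
\end{equation}
with $P_i,R_i$ symmetric and positive definite and $U_i$ linear. We say that $M\neq0$ is \emph{regular} if it has a simple multiplier and, in addition, either $M$ has rank $\min\{d,N\}$ or all the $U_i$ vanish.

With each $z_i$ we associate a \emph{nucleation energy}, defined for finite nonnegative measures $\rho$ on $\R^N$ by
\begin{equation}\label{J}
\begin{gathered}
\cJ_i(\rho)\coloneqq\frac1{2(2\pi)^N}\int_{\R^N}\Gamma_i(\xi)|\hat\rho(\xi)|^2\,\de\xi+\frac12\int_{\R^N}P_iy\cdot y\,\de\rho(y),\\
\Gamma_i(\xi)\coloneqq\min_{a\in\R^d}\LL(x_i)(\eta_i-a\otimes\xi):(\eta_i-a\otimes\xi).
\end{gathered}
\end{equation}
Let $\kappa_i>0$ be its minimum over probability measures. Finally, set
\[
\gamma\coloneqq\frac{N+4}{N+2},\qquad \cR(M)\coloneqq H_{\hom}(A,A-M)-W_{\hom}(A)-Y(M).
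\]
Our main result is the following.

\begin{theorem}[hardening law]\label{thm_main}
Let Assumptions~\ref{ass} hold.
\begin{enumerate}
\item[(i)] For all sufficiently small $M$ we have $0\leq\cR(M)\leq C|M|^\gamma$.
\item[(ii)] Suppose that $M\neq0$ has a multiplier $\Lambda$ with $q_\Lambda(x,\eta)\geq c\dist^2(x,E)$, for some $c>0$ and some finite set $E\subset\T$. Then $\liminf_{t\to0^+}t^{-\gamma}\cR(tM)>0$.
\item[(iii)] If $M$ is regular, then, as $t\to0^+$,
\begin{equation}\label{law}
H_{\hom}(A,A-tM)=W_{\hom}(A)+t\,Y(M)+\kappa(M)\,t^\gamma+o(t^\gamma),
\end{equation}
where
\begin{equation}\label{kappaM}
\kappa(M)\coloneqq\min\Big\{\sum_i\kappa_im_i^\gamma: m_i\geq0,\ \sum_im_i\eta_i=M\Big\}>0.
\end{equation}
If $N\leq5$, then
\begin{equation}\label{kappai}
\kappa_i=\frac1{N+4}\min_{\Sigma}\bigg\{\frac{N+2}{|B_1|}\fint_{\Sph^{N-1}}\frac{\Gamma_i(\omega)}{(\Sigma\omega\cdot\omega)^{N/2}}\,\de\cH^{N-1}(\omega)+\frac12P_i:\Sigma\bigg\}.
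\end{equation}
Here $\Sigma$ ranges over symmetric positive definite matrices, and the minimum is attained at exactly one matrix $\Sigma_i$.
\end{enumerate}
\end{theorem}

To describe the microstructure, we encode the jumps of a competitor $u$ in the measure $\mu_u$ on $Z$ given by
\[
\int_Zf\,\de\mu_u\coloneqq\frac1{k^N}\int_{kQ\cap S_u}f\Big(x,\frac{[u]}{|[u]|}\otimes\nu_u\Big)|[u]|\,\de\cH^{N-1}.
\]
Fix $\delta<1/2$ such that the balls $\overline B_\delta(x_i)\subset\T$ are disjoint. The blow-up of $\mu_u$ at $x_i$, on the scale $r$, is the measure $\rho_i[u,r]$ on $\R^N$ given by
\[
\int_{\R^N}f\,\de\rho_i[u,r]\coloneqq\frac1{r^{N+2}}\int_{B_\delta(x_i)\times\cD}f\Big(\frac{x-x_i}r\Big)\de\mu_u.
\]

\begin{theorem}[shape of the first disarrangements]\label{thm_shape}
Let Assumptions~\ref{ass} hold, let $M$ be regular, and let $(m_i)$ be the unique minimizer in \eqref{kappaM}. Let $u_t$ be competitors on $k_tQ$ with $M_{u_t}=tM$ and $\cE_A(u_t)\leq H_{\hom}(A,A-tM)+o(t^\gamma)$. Put $r\coloneqq t^{1/(N+2)}$. Then the following hold as $t\to0^+$.
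\begin{enumerate}
\item[(i)] We have $t^{-1}\mu_{u_t}\wsto\sum_im_i\delta_{z_i}$, and $\rho_i[u_t,r]$ converges narrowly to the unique minimizer of $\cJ_i$ with mass $m_i$.
\item[(ii)] This minimizer is absolutely continuous. If $N\leq5$, its density is
\begin{equation}\label{profile}
\frac{N+2}{2|B_1|\sqrt{\det\Sigma_i}}\Big(m_i^{2/(N+2)}-\Sigma_i^{-1}y\cdot y\Big)_+.
\end{equation}
\item[(iii)] We have $r^{1-N}k_t^{-N}\cH^{N-1}(k_tQ\cap S_{u_t})\to+\infty$.
\end{enumerate}
\end{theorem}

In particular, a bounded number of cracks of area $O(r^{N-1})$ per cell is never asymptotically optimal. The next result shows that regularity is the typical situation.

\begin{theorem}[universality]\label{thm_gen}
There is a finite-dimensional space $\cP\subset C^\infty(Z)$, depending only on $d$ and $N$, with the following property. Let Assumptions~\ref{ass} hold. Then, for Lebesgue-almost every sufficiently small $f\in\cP$, almost every $M\in\R^{d\times N}$ is regular for the medium $(W,\psi+f)$.
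\end{theorem}

Our last result concerns the energy $f_{\hom}(A)\coloneqq\inf_MH_{\hom}(A,A-M)$, for which only the total strain is prescribed. We load the medium slightly beyond its first yield.

\begin{theorem}[response beyond first yield]\label{thm_strain}
Let $W(x,\xi)=\frac12\LL(x)\xi:\xi$, with $\LL$ smooth, periodic, symmetric, and positive definite, and let $\psi$ satisfy Assumptions~\ref{ass}(ii). Let $A$ be such that $q_0\geq0$ has exactly one zero $z_1$, and suppose that this zero is nondegenerate. Put $m\coloneqq(\psi(z_1)/(\gamma\kappa_1))^{(N+2)/2}$. Then, as $s\to0^+$,
\begin{equation}\label{strain}
f_{\hom}((1+s)A)=W_{\hom}((1+s)A)-\frac{2m\,\psi(z_1)}{N+4}\,s^{2+N/2}+o(s^{2+N/2}).
\end{equation}
Any $M_s$ which is optimal up to $o(s^{2+N/2})$ satisfies $M_s=s^{1+N/2}(m\eta_1+o(1))$. Moreover, $f_{\hom}$ is not the infimal convolution of a positive definite quadratic form and a finite, convex, positively one-homogeneous function.
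\end{theorem}

The exponent $\gamma$ has a simple origin. An amount $t$ of slip, spread over a region of size $r$ around a weakest point, stores an elastic energy $t^2r^{-N}$. It also costs an extra $tr^2$, because it uses stronger material. The two terms balance when $r^{N+2}=t$. If $W$ is convex and $\psi$ is subadditive, then $H_{\hom}$ is convex and \eqref{law} may be differentiated. The driving force then exceeds $Y(M)$ by $\gamma\kappa(M)t^{2/(N+2)}$ to leading order. This is power-law hardening, with exponent $1/2$ in the plane and $2/5$ in space.

Francfort and Giacomini \cite{FG} recently asked whether the homogenized density of scalar Hencky plasticity is again an infimal convolution of the above type. They proved that it is for $N=1$ and gave bounds for $N\geq2$. Theorem~\ref{thm_strain} answers the question in the negative for generic smooth media, and determines the actual behavior at first yield (see Remark~\ref{rem_hencky}). The two-phase media of \cite{FG} are not covered by our smoothness assumptions.

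Several ingredients of our analysis of \eqref{J} have precedents. The function $\Gamma_i$ is Khachaturyan's Fourier representation of the energy of an eigenstrain \cite{Kha}. Ellipsoids are natural candidates because of Eshelby's observation that a polynomial eigenstrain in an ellipsoid produces a polynomial stress there \cite{Esh}. They also describe small coincidence sets in the obstacle problem \cite{SS}. The closest results concern anisotropic Riesz energies with quadratic confinement, treated by Carrillo and Shu \cite{CS} in the plane and by Frank, Mateu, Mora, Rondi, Scardia, and Verdera \cite{FMMRSV} for kernels of homogeneity $-s$, with $s\in[N-3,N)\cap(0,5]$. The energy \eqref{J} corresponds to the endpoint $s=N$, with a symbol that vanishes in the direction $\nu_i$. We borrow from \cite{CS} the use of one-dimensional projections, and the sign property behind Lemma~\ref{lem_1d} is contained in \cite[Section~2.6]{FMMRSV}. A vanishing symbol can make minimizers collapse onto a hyperplane \cite{MRS}, which here would mean a single crack. Theorem~\ref{thm_shape} excludes this in every dimension. We do not determine the shape of the cloud for $N\geq6$.

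Section~\ref{sec_prel} collects notation and an approximation lemma. Section~\ref{sec_ass} contains the assumptions and the solution of the nucleation problem. Theorems~\ref{thm_main} and~\ref{thm_shape} are proved in Section~\ref{sec_proof}, by matching a lower bound, obtained by duality and uniform in $k$, with an upper bound. Section~\ref{sec_gen} contains the proofs of Theorems~\ref{thm_gen} and~\ref{thm_strain}. Two Fourier-analytic lemmas are postponed to Appendix~\ref{app}.

\section{Preliminaries}\label{sec_prel}

\subsection{Notation}
We adopt the following conventions.
\begin{itemize}
\item $Q=(-\frac12,\frac12)^N$; $B_r(x)$ is the open ball of radius $r$ about $x$, and $B_r=B_r(0)$.
\item Functions on $\T$ are identified with periodic functions on $\R^N$. Competitors are extended by $k\mathbb Z^N$-periodicity, which creates no jumps on the faces of $kQ$.
\item For $u\in SBV$, $D^su=[u]\otimes\nu_u\,\cH^{N-1}|_{S_u}$ is the singular part of $Du$.
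\item Matrices carry the Frobenius product $:$ and its norm. Divergence and curl act on rows.
\item $\hat\rho(\xi)=\int e^{-\mathrm i\xi\cdot y}\,\de\rho(y)$. Narrow convergence is convergence against bounded continuous functions.
\item $\langle s\rangle$ is the fractional part of $s\in\R$, and $c,C$ are positive constants whose values may vary.
\end{itemize}

\subsection{Jumps and divergence-free fields}
Let $u$ be a competitor on $kQ$ and let $\tau$ be a $k\mathbb Z^N$-periodic, divergence-free matrix field of class $C^1$. Integration by parts gives
\begin{equation}\label{parts}
-\fint_{kQ}\tau:\nabla u\,\de x=\frac1{k^N}\int_{kQ}\tau:\de D^su.
\end{equation}
If $\tau$ is $\mathbb Z^N$-periodic, the right-hand side equals $\int_Z\tau(x):\eta\,\de\mu_u$. In particular, $M_u=\int_Z\eta\,\de\mu_u$.

Let $\cS$ be the space of divergence-free fields in $C_c^\infty(\R^N;\R^{d\times N})$.

\begin{lemma}\label{lem_S}
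Every constant matrix coincides on $B_1$ with an element of $\cS$. A matrix-valued distribution which vanishes on $\cS$ is curl-free. If $\eta\in\cD$, $\rho$ is a finite signed measure, and $\eta\rho$ vanishes on $\cS$, then $\rho=0$.
\end{lemma}
\begin{proof}
For $a\in\R^d$, orthonormal $b,b'\in\R^N$, and $\phi\in C_c^\infty(\R^N)$, the field $a\otimes(b\,\partial_{b'}\phi-b'\partial_b\phi)$ belongs to $\cS$. This proves the second claim. The field equals $a\otimes b$ on $B_1$ if $\phi(y)=b'\cdot y$ there, which proves the first by linearity. For the third, take $a\otimes b=\eta$. Then $\partial_{b'}\rho=0$, and a finite measure invariant under a nontrivial translation is zero.
\end{proof}

We shall use Ambrosio's closure theorem in the following form.

\begin{theorem}[{\cite[Theorem~4.7]{AFP}}]\label{closure}
Let $U$ be a ball and let $v_n\in SBV(U;\R^d)$ converge weakly-$*$ in $BV$ to $v$. If $\{\nabla v_n\}$ is equi-integrable and $\sup_n\cH^{N-1}(S_{v_n})<+\infty$, then $v\in SBV(U;\R^d)$ and $D^sv_n\wsto D^sv$.
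\end{theorem}

\subsection{Approximation of a distribution of jumps}
The next lemma is a version of the staircase construction of \cite{DPO,CF} which keeps track of the modes of the jumps.

\begin{lemma}\label{lem_app}
Let $v\in C^1(\T;\R^d)$, and let $\mu$ be a nonnegative measure on $Z$ whose marginal on $\T$ has a bounded density. Let $\Pi_\mu\in L^\infty(\T;\R^{d\times N})$ be the density of the marginal of $\eta\mu$. Then there are competitors $u_h$ on $Q$, with $\nabla u_h$ bounded in $L^\infty$, such that
\[
M_{u_h}=\int_Z\eta\,\de\mu,\qquad\mu_{u_h}\wsto\mu,\qquad\nabla u_h\to\nabla v-\Pi_\mu\quad\text{in }L^1.
\]
\end{lemma}
\begin{proof}
Partition $\cD$ into finitely many Borel sets $\cD_\alpha$ of diameter less than $1/h$, and pick $\eta_\alpha=\lambda_\alpha\otimes\nu_\alpha\in\cD_\alpha$. Let $\theta_\alpha$ be the density of $\mu(\cdot\times\cD_\alpha)$. Using one mollifier and one cut-off for all $\alpha$, we find $0\leq\vartheta_\alpha\in C_c^\infty(Q)$ with
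\[
\sum_\alpha\|\vartheta_\alpha-\theta_\alpha\|_{L^1}<\frac1h,\qquad\sum_\alpha\vartheta_\alpha\leq\Big\|\sum_\alpha\theta_\alpha\Big\|_{L^\infty}.
\]
Choose numbers $c_\alpha$ with $c_\alpha\pm c_\beta\notin\mathbb Z$ for $\alpha\neq\beta$, and set
\[
u^\ell(x)\coloneqq v(x)-\frac1\ell\sum_\alpha\vartheta_\alpha(x)\langle\ell x\cdot\nu_\alpha+c_\alpha\rangle\lambda_\alpha.
\]
Different terms jump on different hyperplanes. Hence, as $\ell\to\infty$, we have $\mu_{u^\ell}\wsto\sum_\alpha\vartheta_\alpha\,\de x\otimes\delta_{\eta_\alpha}$ and $\nabla u^\ell\to\nabla v-\sum_\alpha\vartheta_\alpha\eta_\alpha$ uniformly. A diagonal sequence $\tilde u_h$ has all the required properties, except that $G_h\coloneqq M_{\tilde u_h}-\int\eta\,\de\mu$ only tends to zero.

Put $u_h(x)\coloneqq\tilde u_h(x)+2^N\mathbf 1_{Q/2}(x)G_hx$. Then $M_{u_h}=\int\eta\,\de\mu$. The gradient changes by $O(|G_h|)$ in $L^\infty$, and the singular part changes by $O(|G_h|)$ in total variation. If $f$ is Lipschitz on $Z$, its one-homogeneous extension in $\eta$ is Lipschitz in that variable. Therefore $\int f\,\de\mu_{u_h}-\int f\,\de\mu_{\tilde u_h}\to0$, and $\mu_{u_h}\wsto\mu$.
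\end{proof}

\section{Standing assumptions and properties of the nucleation energy}\label{sec_ass}

We first state the hypotheses and rewrite the cell energy. We then minimize \eqref{J}.

\begin{ass}\label{ass}
Let $N\geq2$, $d\geq1$, $p>1$, and $A\in\R^{d\times N}$.
\begin{enumerate}
\item[(i)] $W\colon\T\times\R^{d\times N}\to[0,+\infty)$ is continuous and $W(x,\xi)\geq c|\xi|^p-C$.
\item[(ii)] $\psi(x,\lambda,\nu)=|\lambda|\,\psi\big(x,\frac\lambda{|\lambda|}\otimes\nu\big)$ for a positive function $\psi\in C^2(Z)$.
\item[(iii)] There are $\varphi\in C^1(\T;\R^d)$, a divergence-free $\sigma\in C^2(\T;\R^{d\times N})$, and a continuous field $\LL$ on $\T$ of symmetric positive definite operators on $\R^{d\times N}$, with the following property. With $F\coloneqq A+\nabla\varphi$, the function
\[
V(x,\zeta)\coloneqq W(x,F(x)+\zeta)-W(x,F(x))-\sigma(x):\zeta
\]
is positive for $\zeta\neq0$, and $V(x,\zeta)=\frac12\LL(x)\zeta:\zeta+o(|\zeta|^2)$ as $\zeta\to0$, uniformly in $x$.
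\item[(iv)] There is $\Lambda_0\in\R^{d\times N}$ such that $c_0\coloneqq\min_Zq_{\Lambda_0}>0$.
\end{enumerate}
We set $W_{\hom}(A)\coloneqq\int_QW(x,F(x))\,\de x$.
\end{ass}

\begin{remark}
Some comments on these hypotheses are in order.
\begin{enumerate}
\item[(a)] If $W$ is as in Theorem~\ref{thm_strain}, then (iii) holds for every $A$ by elliptic regularity, and (iv) holds for $A$ near $0$.
\item[(b)] Frame-indifferent materials under tension are allowed. If $W(\xi)=\frac14|\xi^T\xi-I|^2$ and $A^TA>I$, then (iii) and (iv) hold with $\varphi=0$ and $\Lambda_0=-\sigma$, because
\[
V(\zeta)=\tfrac12(A^TA-I):\zeta^T\zeta+\tfrac14|A^T\zeta+\zeta^TA+\zeta^T\zeta|^2.
\]
\item[(c)] Suppose that $\sigma$ is constant and $\psi=a(x)\psi_0(\eta)$, where $a>0$ has nondegenerate global minima. Then $q_\Lambda\geq(a-\min a)\psi_0$ for all $\Lambda\in K$, so Theorem~\ref{thm_main}(ii) applies to every $M\neq0$.
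\item[(d)] We work directly with \eqref{cell} and do not need the other hypotheses of \cite{AMMZ}, such as subadditivity of $\psi$. If $\partial_\lambda^2\psi$ is positive definite on $\lambda^\perp$, as for $a(x)|\lambda|$, the small perturbations in Theorem~\ref{thm_gen} preserve those hypotheses.
\end{enumerate}
\end{remark}

Let $\bar p\coloneqq\min\{p,2\}$. By (i), (iii), and compactness,
\begin{equation}\label{Vlow}
V(x,\zeta)\geq c\min\{|\zeta|^2,|\zeta|^{\bar p}\}.
\end{equation}
Hence, for small $\tau$, the supremum in $V^*(x,\tau)\coloneqq\sup_\zeta\{\tau:\zeta-V(x,\zeta)\}$ can be restricted to $|\zeta|\leq C|\tau|$. It follows that
\begin{equation}\label{Vstar}
V^*(x,\tau)=\tfrac12\LL(x)^{-1}\tau:\tau+o(|\tau|^2)\qquad\text{as $\tau\to0$, uniformly in $x$.}
\end{equation}
We define the \emph{excess} of a competitor by
\[
\cX_\Lambda(u)\coloneqq\fint_{kQ}V(x,\nabla u)\,\de x+\int_Zq_\Lambda\,\de\mu_u.
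\]

\begin{proposition}\label{prop_split}
For every competitor $u$ and every $\Lambda$,
\begin{equation}\label{split}
\cE_A(\varphi+u)=W_{\hom}(A)+\Lambda:M_u+\cX_\Lambda(u).
\end{equation}
Consequently, if $\Lambda$ is a multiplier of $M$ and $t>0$, then
\begin{equation}\label{Rinf}
\cR(tM)=\inf\{\cX_\Lambda(u):M_u=tM\}\geq0.
\end{equation}
Moreover, for every field $\tau$ as in \eqref{parts},
\begin{equation}\label{dual}
\fint_{kQ}V(x,\nabla u)\,\de x\geq\frac1{k^N}\int_{kQ}\tau:\de D^su-\fint_{kQ}V^*(x,-\tau)\,\de x.
\end{equation}
\end{proposition}
\begin{proof}
Insert the definition of $V$ in $\cE_A(\varphi+u)$ and use \eqref{parts} with $\tau=\sigma$ to get \eqref{split}. Adding $\varphi$ changes neither the jumps nor $M_u$, so \eqref{Rinf} follows. For \eqref{dual}, integrate $V(x,\nabla u)\geq-\tau:\nabla u-V^*(x,-\tau)$ and use \eqref{parts}.
\end{proof}

Applied to competitors without jumps, \eqref{split} shows that $W_{\hom}(A)$ is the usual homogenized elastic energy.

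\begin{lemma}\label{lem_contact}
The set $K$ is compact. If $\Lambda$ is a multiplier of $M\neq0$, there are at most $dN$ zeros $(x_i,\eta_i)$ of $q_\Lambda$ and numbers $m_i\geq0$ such that $M=\sum_im_i\eta_i$ and $\sum_im_i\leq C|M|$.
\end{lemma}
\begin{proof}
The set $K$ is closed, and it is bounded because $\cD=-\cD$ spans $\R^{d\times N}$. Let $\cD_0$ be the compact set of modes occurring in zeros of $q_\Lambda$. Since $q_{\Lambda_0}=q_\Lambda+(\Lambda-\Lambda_0):\eta$, we have $(\Lambda-\Lambda_0):\eta\geq c_0$ on $\cD_0$. Hence the convex cone generated by $\cD_0$ is closed.

If $M$ were not in this cone, there would be $\Lambda'$ with $\Lambda':M>0$ and $\Lambda':\eta\leq0$ on $\cD_0$. After subtracting a small multiple of $\Lambda-\Lambda_0$, both inequalities would be strict. Then $\Lambda+s\Lambda'\in K$ for small $s>0$, contradicting the maximality of $\Lambda$. Carath\'eodory's theorem now gives the decomposition, and $c_0\sum_im_i\leq(\Lambda-\Lambda_0):M\leq C|M|$.
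\end{proof}

\begin{lemma}[coercivity]\label{lem_coer}
Suppose that $q_\Lambda(x,\eta)\geq c\dist^2(x,E)$ for a finite set $E\subset\T$. Then there are $c_1,C_1,\varrho_0>0$ such that, for every competitor $u$,
\[
\cX_\Lambda(u)\geq c_1\varrho^2\mu_u(Z)-C_1\varrho^{N+4}\qquad\text{for }0<\varrho\leq\varrho_0.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_S} there is $\tau\in\cS$ equal to $\Lambda-\Lambda_0$ on $B_1$. Fix $\theta\in(0,1)$ with $\theta\|\tau\|_\infty\leq c/2$. For small $\varrho$, the terms of
\[
\tau_\varrho(x)\coloneqq\theta\varrho^2\sum_{e\in E}\tau\Big(\frac{x-e}\varrho\Big)
\]
have disjoint supports in $\T$. Where $\dist(x,E)<\varrho$ we have
\[
q_\Lambda+\tau_\varrho:\eta=(1-\theta\varrho^2)q_\Lambda+\theta\varrho^2q_{\Lambda_0}\geq c_0\theta\varrho^2.
\]
Elsewhere $q_\Lambda+\tau_\varrho:\eta\geq c\varrho^2/2$. Since $\int_\T V^*(x,-\tau_\varrho)\,\de x\leq C\varrho^{N+4}$ by \eqref{Vstar}, the claim follows from \eqref{dual}.
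\end{proof}

We turn to the nucleation energy \eqref{J}, and denote its first term by $\cI_i(\rho)$. In the rest of this section and in the Appendix we drop the index $i$ and write $\LL$ for $\LL(x_i)$. The function $\Gamma$ is even and homogeneous of degree zero. For $|\omega|=1$ we have $\min_a|\eta-a\otimes\omega|^2=1-(\nu\cdot\omega)^2$, so that
\begin{equation}\label{Gamma}
c|\xi'|^2\leq|\xi|^2\Gamma(\xi)\leq C|\xi'|^2,\qquad\xi'\coloneqq\xi-(\xi\cdot\nu)\nu.
\end{equation}

\begin{proposition}\label{prop_nucl}
For every $m\geq0$, $\cJ$ has exactly one minimizer among nonnegative measures of mass $m$. It is even and absolutely continuous, and its energy is $\kappa m^\gamma$ with $\kappa>0$. If $N\leq5$, formulae \eqref{kappai} and \eqref{profile} hold.
\end{proposition}
\begin{proof}
Dilating a probability measure by $m^{1/(N+2)}$ and multiplying it by $m$ multiplies $\cJ$ by $m^\gamma$. So we may take $m=1$. The infimum is finite because $\Gamma$ is bounded. A minimizing sequence has bounded second moments, hence a narrowly convergent subsequence. Its Fourier transforms converge pointwise, and the limit $\rho$ is a minimizer by Fatou's lemma. As $\Gamma>0$ almost everywhere, $\cJ$ is strictly convex on its domain and $\kappa>0$. Thus $\rho$ is unique, and therefore even.

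Compare $\rho$ with its convolution with the Gaussian of covariance $sI$. Minimality gives
\[
\frac1{(2\pi)^N}\int_{\R^N}\Gamma(\xi)\frac{1-e^{-s|\xi|^2}}s|\hat\rho(\xi)|^2\,\de\xi\leq\operatorname{tr}P.
\]
Letting $s\to0$ and using \eqref{Gamma}, we obtain $|\xi'|\hat\rho\in L^2$. Hence $\rho(\cdot+h)-\rho\in L^2$ for every $h\perp\nu$. The singular part of $\rho$ is therefore invariant under these translations, and so it vanishes.

Now let $N\leq5$. For positive definite $\Sigma$, consider the probability density
\[
\beta_\Sigma(y)\coloneqq\frac{N+2}{2|B_1|\sqrt{\det\Sigma}}(1-\Sigma^{-1}y\cdot y)_+.
\]
Direct integration gives
\[
\int y\otimes y\,\beta_\Sigma\,\de y=\frac\Sigma{N+4},\qquad\int\beta_I^2\,\de y=\frac{2(N+2)}{(N+4)|B_1|}.
\]
Choose $\Sigma\coloneqq(N+4)\int y\otimes y\,\de\rho$, which is positive definite because $\rho$ is absolutely continuous. Let $\rho_\omega$ be the image of $\rho$ under $y\mapsto y\cdot\omega$. In polar coordinates,
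\begin{equation}\label{slice}
\cI(\rho)=\frac1{4(2\pi)^N}\int_{\Sph^{N-1}}\Gamma(\omega)\int_\R|\theta|^{N-1}|\widehat{\rho_\omega}(\theta)|^2\,\de\theta\,\de\cH^{N-1}(\omega).
\end{equation}
The marginal $(\beta_\Sigma)_\omega$ is a multiple of a dilation of $(1-s^2)_+^{(N+1)/2}$. It has the same mass and second moment as $\rho_\omega$. Lemma~\ref{lem_1d}, applied after a dilation for each $\omega$, gives $\cI(\beta_\Sigma)\leq\cI(\rho)$. Thus $\cJ(\beta_\Sigma)\leq\cJ(\rho)$, and $\rho=\beta_\Sigma$ by uniqueness.

Finally, for any $\Sigma$ we have $\hat\beta_\Sigma(\xi)=\hat\beta_I(\Sigma^{1/2}\xi)$, and $\hat\beta_I$ is radial. Polar coordinates and Plancherel's theorem give
\[
\cJ(\beta_\Sigma)=\frac12\|\beta_I\|_{L^2}^2\fint_{\Sph^{N-1}}\frac{\Gamma(\omega)}{(\Sigma\omega\cdot\omega)^{N/2}}\,\de\cH^{N-1}(\omega)+\frac{P:\Sigma}{2(N+4)}.
\]
This proves \eqref{kappai}, with a unique minimizer, and \eqref{profile} follows by scaling.
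\end{proof}

\begin{remark}[an isotropic example]
Let $N=2$, $W=\frac12|\xi|^2$, and $\psi=a(x)|\lambda|$, where $a$ attains its minimum $a_0>0$ at a single point, with Hessian $\alpha I$, $\alpha>0$. Every $\eta_1\in\cD$ is regular, since $\Lambda=a_0\eta_1-A$ gives $q_\Lambda=a(x)-a_0+\frac{a_0}2|\eta-\eta_1|^2$. By uniqueness and reflection symmetry, $\nu_1$ is an axis of the ellipse. Let $\ell_2$ be the semi-axis along $\nu_1$ and $\ell_1$ the other one. Then \eqref{kappai} reads
\[
\kappa_1=\frac16\min_{\ell_1,\ell_2>0}\Big\{\frac4{\pi\ell_1(\ell_1+\ell_2)}+\frac\alpha2(\ell_1^2+\ell_2^2)\Big\}.
\]
The optimal ellipse has $\ell_2/\ell_1=\sqrt2-1$, and
\[
H_{\hom}(A,A-t\eta_1)=\frac12|A-t\eta_1|^2+a_0t+\frac23\sqrt{\frac{(\sqrt2-1)\alpha}\pi}\;t^{3/2}+o(t^{3/2}).
\]
\end{remark}

\section{Proof of Theorems~\ref{thm_main} and~\ref{thm_shape}}\label{sec_proof}

\subsection{The rescaled excess}
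In this subsection $\Lambda\in K$ is simple, and we write $q=q_\Lambda$, $\cX=\cX_\Lambda$, and $\LL_i=\LL(x_i)$. By \eqref{taylor} and compactness,
\begin{equation}\label{qlow}
q\geq c(|x-x_i|^2+|\eta-\eta_i|^2)\ \text{ on }B_\delta(x_i)\times\cD,\qquad q\geq c\ \text{ outside these sets.}
\end{equation}
For $\tau\in\cS$ we put
\[
\cG_i(\tau,\rho)\coloneqq\int_{\R^N}\tau:\eta_i\,\de\rho-\frac12\int_{\R^N}\LL_i^{-1}\tau:\tau\,\de y.
\]

\subsubsection*{The rescaled excess: lower bound}

\begin{proposition}\label{prop_lb}
Let $r_n\to0^+$ and let $u_n$ be competitors on $k_nQ$ with $\mu_{u_n}(Z)\leq Cr_n^{N+2}$ and $\cX(u_n)\leq Cr_n^{N+4}$. Along a subsequence, $\rho_i[u_n,r_n]$ converges narrowly to a measure $\rho_i$ for each $i$, and
\[
r_n^{-N-2}\mu_{u_n}\wsto\sum_i\rho_i(\R^N)\delta_{z_i},\qquad\liminf_{n\to\infty}r_n^{-N-4}\cX(u_n)\geq\sum_i\cJ_i(\rho_i).
\]
\end{proposition}
\begin{proof}
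By \eqref{qlow}, the measures $\rho_{n,i}\coloneqq\rho_i[u_n,r_n]$ have bounded second moments. Their masses are bounded too, so a subsequence converges narrowly. The mass of $\mu_{u_n}$ outside the sets $B_\delta(x_i)\times\cD$ is $O(r_n^{N+4})$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{align}
r_n^{-N-2}\int_{B_\delta(x_i)\times\cD}(|x-x_i|+|\eta-\eta_i|)\,\de\mu_{u_n}\leq Cr_n.
\end{equation}
This proves the convergence of $r_n^{-N-2}\mu_{u_n}$.

Let $\underline q(x)\coloneqq\min_\eta q(x,\eta)\geq0$. Since $q(x_i+y,\eta_i)\leq C|y|^2$, \eqref{qlow} shows that the minimum at $x_i+y$ is attained where $|\eta-\eta_i|\leq C|y|$. By \eqref{taylor}, $r^{-2}\underline q(x_i+ry)\to\frac12P_iy\cdot y$ locally uniformly as $r\to0$. Therefore
\begin{equation}\label{lb1}
\begin{split}
\liminf_{n\to\infty}r_n^{-N-4}\int_Zq\,\de\mu_{u_n}&\geq\liminf_{n\to\infty}\sum_i\int r_n^{-2}\underline q(x_i+r_ny)\,\de\rho_{n,i}\\
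&\geq\sum_i\frac12\int P_iy\cdot y\,\de\rho_i.
\end{split}
\end{equation}

Next fix $\tau_i\in\cS$, and apply \eqref{dual} with the periodic field
\begin{equation}\label{test}
\tau^n(x)\coloneqq r_n^2\sum_{j\in\mathbb Z^N}\sum_i\tau_i\Big(\frac{x-x_i-j}{r_n}\Big).
\end{equation}
By \eqref{align}, the first term on the right of \eqref{dual} equals $r_n^{N+4}\big(\sum_i\int\tau_i:\eta_i\,\de\rho_{n,i}+O(r_n)\big)$. We evaluate the second with \eqref{Vstar} and the continuity of $\LL$. The result is
\begin{equation}\label{lb2}
r_n^{-N-4}\fint_{k_nQ}V(x,\nabla u_n)\,\de x\geq\sum_i\cG_i(\tau_i,\rho_i)-o(1).
\end{equation}
Add \eqref{lb1} and \eqref{lb2}, take the supremum over the $\tau_i$, and use Lemma~\ref{lem_dual}(i).
\end{proof}

\subsubsection*{The rescaled excess: upper bound}

\begin{proposition}\label{prop_ub}
Let $m_i\geq0$, $M\coloneqq\sum_im_i\eta_i$, and $\eps>0$. For small $r>0$ there are competitors $u_r$ on $Q$ such that, as $r\to0^+$,
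\[
r^{-N-2}\mu_{u_r}\wsto\sum_im_i\delta_{z_i},\qquad\limsup_{r\to0^+}r^{-N-4}\cX(u_r)\leq\sum_i\kappa_im_i^\gamma+\eps.
\]
If $M$ has rank $\min\{d,N\}$, or if all the $U_i$ vanish, we can also require $M_{u_r}=r^{N+2}M$.
\end{proposition}
\begin{proof}
Discard the indices with $m_i=0$. By Lemma~\ref{lem_dual}(ii) there are even functions $0\leq\rho_i\in C_c^\infty(\R^N)$ of mass $m_i$, and $v_i\in C_c^\infty(\R^N;\R^d)$, such that $e_i\coloneqq\nabla v_i-\rho_i\eta_i$ satisfies
\begin{equation}\label{ub1}
\sum_i\frac12\int\big(\LL_ie_i:e_i+\rho_i\,P_iy\cdot y\big)\de y\leq\sum_i\kappa_im_i^\gamma+\eps.
\end{equation}
We let the mode of the jumps vary inside each cloud, as \eqref{taylor} suggests. For a small parameter $b=(s_i,w_i)_i$, define a measure on $Z$ by
\[
\int_Zf\,\de\mu_{r,b}\coloneqq r^{N+2}\sum_i(1+s_i)\int f\big(x_i+ry,\Xi_i(w_i+rU_iy)\big)\rho_i(y)\,\de y.
\]
Then $\int\eta\,\de\mu_{r,b}=r^{N+2}\Theta(r,b)$, where
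\[
\Theta(r,b)\coloneqq\sum_i(1+s_i)\int\Xi_i(w_i+rU_iy)\rho_i(y)\,\de y.
\]
The map $\Theta$ is smooth near $(0,0)$ and $\Theta(0,0)=M$. Moreover, $\partial_r\Theta(0,0)=0$ because the $\rho_i$ are even. The range of $\partial_b\Theta(0,0)$ is
\[
\sum_i(\R\eta_i+T_{\eta_i}\cD)=\sum_i(\lambda_i\otimes\R^N+\R^d\otimes\nu_i).
\]
If $M$ has rank $\min\{d,N\}$, then the $\lambda_i$ span $\R^d$ or the $\nu_i$ span $\R^N$, so this range is $\R^{d\times N}$. In this case the implicit function theorem gives $b(r)=O(r^2)$ with $\Theta(r,b(r))=M$. Otherwise we take $b(r)=0$, and note that $\Theta(r,0)=M$ if all the $U_i$ vanish.

Let $\mu_r\coloneqq\mu_{r,b(r)}$, and define $v^r(x)\coloneqq r^3\sum_iv_i((x-x_i)/r)$ on $\T$. The field $\nabla v^r-\Pi_{\mu_r}$ is supported in the balls $B_{Cr}(x_i)$, and at $x_i+ry$ it equals $r^2(e_i(y)+O(r))$. By Assumptions~\ref{ass}(iii) and \eqref{taylor},
\[
r^{-N-4}\bigg(\int_\T V(x,\nabla v^r-\Pi_{\mu_r})\,\de x+\int_Zq\,\de\mu_r\bigg)
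\]
converges to the left-hand side of \eqref{ub1}. For each $r$, apply Lemma~\ref{lem_app} to $(v^r,\mu_r)$. The excesses of the resulting competitors converge to the quantity in parentheses, so it suffices to take $u_r$ far enough along that sequence.
\end{proof}

\subsection{The expansion and the limit profile}

\begin{proof}[Proof of Theorem~\ref{thm_main}(i) and (ii)]
The inequality $\cR\geq0$ is in \eqref{Rinf}. Let $M\neq0$ be small, with multiplier $\Lambda$, and let $r\coloneqq|M|^{1/(N+2)}$. Using the decomposition in Lemma~\ref{lem_contact}, set
\[
\mu\coloneqq\sum_i\frac{m_i}{|B_r|}\mathbf 1_{B_r(x_i)}\,\de x\otimes\delta_{\eta_i}.
\]
Then $|\Pi_\mu|\leq Cr^2$, and $\Pi_\mu$ vanishes outside a set of measure $Cr^N$. Also $q_\Lambda\leq Cr^2$ on the support of $\mu$, because $q_\Lambda\geq0$ vanishes at $(x_i,\eta_i)$ and is bounded in $C^2$ uniformly for $\Lambda\in K$. Lemma~\ref{lem_app} with $v=0$ and \eqref{Rinf} give $\cR(M)\leq Cr^{N+4}$, which is (i).

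For (ii), note that $M_u=tM$ implies $\mu_u(Z)\geq t|M|$. Lemma~\ref{lem_coer} with $\varrho=\eps t^{1/(N+2)}$ yields $\cR(tM)\geq(c_1|M|\eps^2-C_1\eps^{N+4})t^\gamma$, and the coefficient is positive for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(iii) and of Theorem~\ref{thm_shape}(i) and (ii)]
Let $\Lambda$ be the simple multiplier in the definition of regularity. The constraint set in \eqref{kappaM} is nonempty by Lemma~\ref{lem_contact}. The function to be minimized is coercive and strictly convex, so it has a unique minimizer $(m_i)$. Proposition~\ref{prop_ub} and \eqref{Rinf} give
\begin{equation}\label{limsup}
\limsup_{t\to0^+}t^{-\gamma}\cR(tM)\leq\kappa(M).
\end{equation}
Let $t_n=r_n^{N+2}\to0$, and let $u_n$ satisfy $M_{u_n}=t_nM$ and $\cX_\Lambda(u_n)\leq\cR(t_nM)+o(t_n^\gamma)$. By \eqref{split}, these are the almost minimizers of Theorem~\ref{thm_shape} after subtraction of $\varphi$. We have $\cX_\Lambda(u_n)\leq Cr_n^{N+4}$ and
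\[
c_0\,\mu_{u_n}(Z)\leq\int_Zq_{\Lambda_0}\,\de\mu_{u_n}\leq\cX_\Lambda(u_n)+t_n(\Lambda-\Lambda_0):M\leq Cr_n^{N+2}.
\]
So Proposition~\ref{prop_lb} applies. The masses $m_i'\coloneqq\rho_i(\R^N)$ satisfy $\sum_im_i'\eta_i=M$, and along the subsequence
\[
\liminf_{n\to\infty}t_n^{-\gamma}\cR(t_nM)\geq\sum_i\cJ_i(\rho_i)\geq\sum_i\kappa_i(m_i')^\gamma\geq\kappa(M).
\]
By \eqref{limsup} all these inequalities are equalities. Thus $m_i'=m_i$, and $\rho_i$ is the minimizer of $\cJ_i$ with mass $m_i$. The limits do not depend on the subsequence, and Proposition~\ref{prop_nucl} gives the remaining claims.
\end{proof}

\subsection{The area of the jump set}
The measure $\mu_u$ is an average over $k^N$ cells. An absolutely continuous limit could therefore arise from single cracks placed differently in different cells. We exclude this by using test fields which depend on the cell.

\begin{proof}[Proof of Theorem~\ref{thm_shape}(iii)]
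Keep the notation of the previous proof, and assume without loss of generality that $m_1>0$. Suppose for contradiction that $r_n^{1-N}k_n^{-N}\cH^{N-1}(k_nQ\cap S_{u_n})$ is bounded along some sequence. For $j\in\mathbb Z^N/k_n\mathbb Z^N$ define
\[
v_{n,j}(y)\coloneqq r_n^{-3}u_n(x_1+j+r_ny),\qquad y\in B^n\coloneqq B_{\delta/r_n},
\]
and let $\av_j$ denote the average over $j$.

\emph{Step 1: most cells have the same limit.} For $\tau\in\cS$ put
\[
X_{n,j}(\tau)\coloneqq\int_{B^n}\tau:\de D^sv_{n,j},\qquad X(\tau)\coloneqq\int\tau:\eta_1\,\de\rho_1.
\]
By \eqref{align}, $\av_jX_{n,j}(\tau)\to X(\tau)$. We claim that
\begin{equation}\label{most}
\av_j|X_{n,j}(\tau)-X(\tau)|\to0.
\end{equation}
Fix $\eps>0$. By Lemma~\ref{lem_dual}(i), we can choose $\tau_i\in\cS$ with $\sum_i\cG_i(\tau_i,\rho_i)\geq\sum_i\cI_i(\rho_i)-\eps^2$. Let $b\coloneqq\int\LL_1^{-1}\tau_1:\tau\,\de y$, and let $\varsigma_{n,j}\in\{\pm1\}$ be the sign of $X_{n,j}(\tau)-b$.

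In the $j$-th term of \eqref{test}, replace $\tau_1$ by $\tau_1+\eps\varsigma_{n,j}\tau$. The new field is divergence-free and $k_n\mathbb Z^N$-periodic, so \eqref{dual} still applies. The computation leading to \eqref{lb2}, together with \eqref{lb1}, now gives
\[
\frac{\cX_\Lambda(u_n)}{r_n^{N+4}}\geq\sum_i\cJ_i(\rho_i)-\eps^2+\eps\av_j|X_{n,j}(\tau)-b|-\frac{\eps^2}2\int\LL_1^{-1}\tau:\tau\,\de y-o(1).
\]
The left-hand side tends to $\sum_i\cJ_i(\rho_i)$. Hence $\limsup_n\av_j|X_{n,j}(\tau)-b|\leq C_\tau\eps$, where $C_\tau$ does not depend on $\eps$. This also forces $|X(\tau)-b|\leq C_\tau\eps$, and \eqref{most} follows by letting $\eps\to0$.

\emph{Step 2: selection of a cell.} For $v=v_{n,j}$ define
\begin{align*}
a_{n,j}\coloneqq{}&\cH^{N-1}(S_v)+|D^sv|(B^n)+\int_{B^n}\min\{|\nabla v|^2,|\nabla v|^{\bar p}\}\,\de y\\
&+r_n^{-1}\big|D^sv-\eta_1|D^sv|\big|(B^n).
\end{align*}
The averages of the four terms are bounded, respectively, by our supposition, by the bound on $\mu_{u_n}(Z)$, by \eqref{Vlow}, and by \eqref{align}. Let $\{\tau^{(l)}\}_{l\in\N}$ be dense in $\cS$ for the supremum norm, and put
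\[
b_{n,j}\coloneqq\sum_l2^{-l}\min\{1,|X_{n,j}(\tau^{(l)})-X(\tau^{(l)})|\}.
\]
By \eqref{most}, $\av_jb_{n,j}\to0$. Markov's inequality provides cells $j_n$ such that $a_{n,j_n}$ is bounded and $b_{n,j_n}\to0$. In particular, $X_{n,j_n}(\tau)\to X(\tau)$ for every $\tau\in\cS$.

After subtracting constants and extracting a subsequence, $v_{n,j_n}$ converges weakly-$*$ in $BV$ on every ball to some $v$. Theorem~\ref{closure} applies, since $\bar p>1$, and gives $D^sv_{n,j_n}\wsto D^sv$. The bound on $a_{n,j_n}$ then shows that $D^sv=\eta_1\rho'$ for a finite singular measure $\rho'$. Thus $\eta_1(\rho'-\rho_1)$ vanishes on $\cS$, and $\rho'=\rho_1$ by Lemma~\ref{lem_S}. This is impossible, because $\rho_1$ is absolutely continuous and has mass $m_1>0$.
\end{proof}

\section{Proof of Theorems~\ref{thm_gen} and~\ref{thm_strain}}\label{sec_gen}

\subsection{Typical media}

\begin{proof}[Proof of Theorem~\ref{thm_gen}]
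Embed $Z$ in a Euclidean space through the functions $\cos2\pi x_l$, $\sin2\pi x_l$, and the entries of $\eta$. Let $\cP$ be the space of restrictions to $Z$ of polynomials of degree at most $3dN+5$.

Elements of $\cP$ realize arbitrary $2$-jets at any $J\leq dN+2$ distinct points $z_1,\dots,z_J$. Indeed, to prescribe the jet at $z_i$ and make the others vanish, multiply a suitable quadratic polynomial by $\prod_{j\neq i}\ell_j^3$, where $\ell_j$ is affine, $\ell_j(z_j)=0$, and $\ell_j(z_i)=1$.

For small $f\in\cP$, the medium $(W,\psi+f)$ satisfies Assumptions~\ref{ass}, with $q_\Lambda$ replaced by $q\coloneqq q_\Lambda+f$. Call $(f,M)$ \emph{bad} if $M\neq0$ has a multiplier $\Lambda$ which is not simple for this medium. Almost every $M$ has rank $\min\{d,N\}$. By Fubini's theorem, it is therefore enough to show that the bad pairs lie in a null set.

Let $(f,M)$ be bad. Take the zeros given by Lemma~\ref{lem_contact}. If necessary, add to them, with weight zero, a degenerate zero or two zeros over the same point of $\T$. We obtain $J\leq dN+2$ distinct points $z_i=(x_i,\eta_i)$ and numbers $m_i$ such that
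\begin{equation}\label{kkt}
q(z_i)=0,\qquad Dq(z_i)=0,\qquad M=\sum_im_i\eta_i,
\end{equation}
and
\begin{equation}\label{deg}
\det D^2q(z_i)=0\ \text{ for some }i,\qquad\text{or}\qquad x_i=x_j\ \text{ for some }i\neq j.
\end{equation}

Fix $J$ and work in local coordinates for $z=(z_1,\dots,z_J)$; countably many coordinate patches suffice. The linear map $f\mapsto(f(z_i),Df(z_i))_i$ is onto and depends smoothly on $z$. Locally, the solutions $f$ of the first two sets of equations in \eqref{kkt} are therefore
\[
f=f_0(\Lambda,z)+T(z)b,\qquad b\in\R^{\dim\cP-J(1+\dim Z)},
\]
where $f_0$ is of class $C^1$ and $T(z)$ is an isomorphism onto the kernel of that map, smooth in $z$. Thus
\[
(\Lambda,z,m,b)\mapsto\Big(f,\sum_im_i\eta_i\Big)
\]
is a $C^1$ map between spaces of the same dimension $\dim\cP+dN$. It sends null sets to null sets.

It remains to observe that \eqref{deg} defines a null set of parameters $(\Lambda,z,m,b)$. This is clear for the condition $x_i=x_j$. For fixed $(\Lambda,z,m)$, the function $\det D^2q(z_i)$ is a polynomial in $b$, and it is not identically zero because $2$-jets can be prescribed freely. Its zero set is null, which completes the proof.
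\end{proof}

\subsection{Prescribed total strain}

\begin{proof}[Proof of Theorem~\ref{thm_strain}]
Assumptions~\ref{ass} hold with $\Lambda_0=-\eps\eta_1$ for small $\eps>0$, and $\Lambda=0$ is simple. Replacing $A$ by $(1+s)A$ multiplies $\varphi$ and $\sigma$ by $1+s$ and does not change $V$. The identity \eqref{split} does not use Assumptions~\ref{ass}(iv). With $r\coloneqq\sqrt s$, it gives
\begin{equation}\label{free}
f_{\hom}((1+s)A)-W_{\hom}((1+s)A)=\inf_u\Big\{\cX_0(u)-r^2\int_Z\sigma:\eta\,\de\mu_u\Big\}\leq0.
\end{equation}
Suppose that the expression in braces is at most $r^{N+4}$. By \eqref{qlow}, we can apply Lemma~\ref{lem_coer} with $c_1\varrho^2=(1+\max|\sigma|)r^2$. This yields $\mu_u(Z)\leq Cr^{N+2}$, and then $\cX_0(u)\leq Cr^{N+4}$.

Hence Proposition~\ref{prop_lb} applies to almost minimizers of \eqref{free}. Since $\sigma(x_1):\eta_1=\psi(z_1)$, Propositions~\ref{prop_lb} and~\ref{prop_ub} show that the infimum in \eqref{free}, divided by $r^{N+4}$, converges to
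\[
\min_{m'\geq0}\{\kappa_1(m')^\gamma-\psi(z_1)m'\}=-\frac{2m\,\psi(z_1)}{N+4}.
\]
This is \eqref{strain}. The minimum is attained only at $m'=m$. Therefore $r^{-N-2}\mu_u\wsto m\delta_{z_1}$ along almost minimizers, and the claim on $M_s$ follows.

Finally, suppose that $f_{\hom}$ is the infimal convolution of $\frac12|\cdot|_*^2$ and $h$, where $|\cdot|_*$ is a Euclidean norm and $h$ is convex and positively one-homogeneous. By Moreau's identity,
\[
f_{\hom}=\tfrac12|\cdot|_*^2-\tfrac12\dist_*^2(\cdot,K_*),
\]
where $K_*$ is the compact convex set with support function $h$ for the corresponding scalar product. By \eqref{split} with $\Lambda=0$, $f_{\hom}$ coincides near the origin with the positive definite quadratic form $W_{\hom}$. As $h\geq f_{\hom}$, the function $h$ is positive away from the origin, so $K_*$ is a neighborhood of $0$. It follows that $\frac12|\cdot|_*^2=W_{\hom}$.

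Now \eqref{strain} says that $\dist_*((1+s)A,K_*)$ is positive and $o(s)$ as $s\to0^+$. In particular $A\in\partial K_*$. But a supporting hyperplane at $A$ does not contain the origin, so this distance is at least $cs$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem_hencky}
Fix a loading direction $A_0\neq0$, with stress $\sigma_0$, and let $g\coloneqq(\sigma_0:\eta)/\psi$ on $Z$. First yield occurs at $A=A_0/\max g$. The hypothesis of Theorem~\ref{thm_strain} means that $g$ has a unique maximum point and that this point is nondegenerate. This is an open condition on $\psi$ in $C^2(Z)$. It is also dense: multiply $\psi$ by $1+\eps\theta$, where $\theta\geq0$ is smooth and vanishes only at one maximum point of $g$, nondegenerately.

If $d=1$ and the one-homogeneous extension of $\psi(x,\cdot)$ to $\R^N$ is convex, then
\[
f_{\hom}(A)=\inf_{v,\Pi}\int_\T\big(W(x,A+\nabla v-\Pi)+\psi(x,\Pi)\big)\de x,
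\]
the infimum being over smooth periodic $v$ and $\Pi$. One inequality follows from Lemma~\ref{lem_app}. The other follows by averaging the integer translates of a competitor and mollifying. So in this case $f_{\hom}$ is the homogenized density of scalar Hencky plasticity.
\end{remark}

\appendix
\section{Two technical results}\label{app}

The first lemma relates $\cI$ to stresses and to displacements. As in Section~\ref{sec_ass}, the index $i$ is omitted.

\begin{lemma}\label{lem_dual}
\begin{enumerate}
\item[(i)] For every finite nonnegative measure $\rho$ we have $\cI(\rho)\leq\sup_{\tau\in\cS}\cG(\tau,\rho)$.
\item[(ii)] For all $m,\eps>0$ there are an even function $0\leq\rho\in C_c^\infty(\R^N)$ of mass $m$ and $v\in C_c^\infty(\R^N;\R^d)$ such that
\[
\frac12\int\big(\LL(\nabla v-\rho\eta):(\nabla v-\rho\eta)+\rho\,Py\cdot y\big)\de y\leq\kappa m^\gamma+\eps.
\]
\end{enumerate}
\end{lemma}
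\begin{proof}
(i) Suppose that the supremum $s$ is finite. Optimizing over multiples of $\tau$ gives $(\int\tau:\eta\,\de\rho)^2\leq2s\int\LL^{-1}\tau:\tau\,\de y$ on $\cS$. By the Riesz theorem, there is $e\in L^2$ with $\int\LL e:e\,\de y\leq2s$ such that $\eta\rho-e$ vanishes on $\cS$. By Lemma~\ref{lem_S} this distribution is curl-free. Hence $\hat e(\xi)=\hat\rho(\xi)\eta-a(\xi)\otimes\xi$ almost everywhere, with $a(\xi)\in\mathbb C^d$. Treating real and imaginary parts separately, we find $\LL\hat e:\overline{\hat e}\geq\Gamma|\hat\rho|^2$. Plancherel's theorem gives $\cI(\rho)\leq s$.

(ii) Convolve the minimizer of mass $m$ with an even mollifier. This does not increase $\cI$, changes the second moments as little as we please, and gives a smooth density in $L^2$. Since $\cI$ is continuous on $L^2$, an even cut-off and a renormalization produce $\rho$ with $\cJ(\rho)\leq\kappa m^\gamma+\eps/2$.

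Let $a(\xi)$ attain the minimum defining $\Gamma(\xi)$. The matrix $a(\xi)\otimes\xi$ is bounded, real, and even in $\xi$. So $\hat w\coloneqq\hat\rho\,a\otimes\xi$ defines a real field $w\in L^2$, and $\frac12\int\LL(w-\rho\eta):(w-\rho\eta)\,\de y=\cI(\rho)$. The field $w$ is orthogonal to all divergence-free fields in $L^2$. It is therefore an $L^2$ limit of gradients of functions in $C_c^\infty$, and (ii) follows.
\end{proof}

The second lemma is the one-dimensional inequality applied in \eqref{slice}. It is the only source of the restriction $N\leq5$. For a finite measure $g$ on $\R$, put $\|g\|_N^2\coloneqq\frac1{2\pi}\int_\R|\theta|^{N-1}|\hat g(\theta)|^2\,\de\theta$.

\begin{lemma}\label{lem_1d}
Let $2\leq N\leq5$ and $f(s)\coloneqq(1-s^2)_+^{(N+1)/2}$. If $g$ is a nonnegative measure on $\R$ with the same mass and second moment as $f$, then $\|f\|_N\leq\|g\|_N$.
\end{lemma}
\begin{proof}
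Let $|D|$ be the Fourier multiplier with symbol $|\theta|$. We have
\[
|D|^{N-1}f=\begin{cases}
\frac32-3s^2+3|s|(s^2-1)_+^{1/2}&\text{if }N=2,\\[1mm]
4-12s^2+(12s^2-4)\mathbf 1_{\{|s|>1\}}&\text{if }N=3,\\[1mm]
15-60s^2+5\big(|s|(s^2-1)_+^{3/2}\big)''&\text{if }N=4,\\[1mm]
72-360s^2+(360s^2-72)\mathbf 1_{\{|s|>1\}}+48(\delta_1+\delta_{-1})&\text{if }N=5.
\end{cases}
\]
For $N=3$ and $N=5$ these are $-f''$ and $f''''$. For $N=2$ and $N=4$, $f$ is the boundary value of $\operatorname{Im}\Psi$, where, respectively,
\[
\Psi(z)=z^3-\tfrac32z-(z^2-1)^{3/2},\qquad\Psi(z)=(z^2-1)^{5/2}-z^5+\tfrac52z^3-\tfrac{15}8z.
\]
With the branch $(z^2-1)^{1/2}\sim z$, both functions are holomorphic in the upper half-plane and are $O(1/|z|)$ at infinity. Thus $|D|f=-\operatorname{Re}\Psi'$ on $\R$, and $|D|^3f=-(|D|f)''$, which gives the stated formulae.

In each case $\chi\coloneqq|D|^{N-1}f$ is a finite signed measure of the form $(a-bs^2)\,\de s+\chi_0$, where $\chi_0$ is a nonnegative measure carried by $\{|s|\geq1\}$. For $N=4$, the sign follows from the convexity of $|s|(s^2-1)_+^{3/2}$.

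Let $\phi_\eps$ be the centered Gaussian of variance $\eps$. We have $f*\phi_\eps\to f$ uniformly, and $f=0$ on $\{|s|\geq1\}$. By Parseval's identity and monotone convergence,
\[
\|f\|_N^2=\lim_{\eps\to0}\int f*\phi_\eps\,\de\chi=\int(a-bs^2)f\,\de s=\int(a-bs^2)\,\de g.
\]
On the other hand, since $g*\phi_\eps\geq0$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\int(a-bs^2)\,g*\phi_\eps\,\de s\leq\int g*\phi_\eps\,\de\chi\leq\|f\|_N\|g\|_N.
\]
Letting $\eps\to0$, we obtain $\|f\|_N^2\leq\|f\|_N\|g\|_N$.
\end{proof}

\end{document}
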